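# A Single Spanning Tree from Triplet Comparisons Contains a Constant-Factor k-Medoids Clustering for Every k

Claude

*Autonomous unpublished manuscript*

**Abstract:** Single-Linkage++ clusters $n$ points by building a spanning tree and removing the best $k-1$ edges. With the minimum spanning tree it is exact on *stable* instances, but it can be far from optimal on others. We give a different tree, which needs neither stability nor numerical distances. It is computed deterministically, in polynomial time, from the answers to all *triplet* queries ("is $x$ closer to $y$ or to $u$?"). An answer may be arbitrary when the two distances are within a known constant factor. For *every* metric consistent with the answers and *every* $k$, removing some $k-1$ edges leaves a constant-factor approximate $k$-medoids clustering. The same tree serves $k$-means with centers at data points. No dendrogram computed from such answers has this guarantee. For $k$-medoids, the edges can be found with $O(k\log\log(4n/k))$ exact comparisons between sums of distances, which is optimal when $k\ge2$ and $n/k$ exceeds a constant. If the instance is $\gamma$-perturbation-stable for a sufficiently large constant $\gamma$, the output is exactly optimal and $O(k)$ such comparisons suffice.

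**Keywords:** clustering; ordinal queries; triplet comparisons; spanning trees; medoids; stable instances; noisy queries

## 1. Introduction

Many clustering algorithms first summarize the data in a tree and then cut the tree into $k$ pieces. Single-Linkage++ takes a minimum spanning tree (Phase 1) and deletes the $k-1$ edges that give the cheapest clustering (Phase 2). It finds the optimum whenever the optimum survives every perturbation of the distances by a factor of two [1,2].

Bianchi and Penna [3] studied this algorithm when distances can only be *compared*, either cheaply and unreliably or exactly and at a high cost. Their $k$-medoids algorithms have three restrictions:

- The guarantees concern only *stable* instances;
- The cheap queries compare *unrelated pairs*, or whole sums of distances, which is more than one usually asks of a person;
- The exact solutions use a number of expensive queries that grows *polynomially* with $n$.

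Some numerical information is unavoidable, because the order of the distances does not determine a good clustering even for $k=2$ [4]. This leaves two questions:

*Can the simplest comparisons produce a tree that is good for all instances, so that numerical information is needed only to cut it?*

*How many expensive operations does the cutting require?*

### 1.1. Our Contribution

We answer the first question positively and give tight bounds for the second.

#### 1.1.1. Our Model

We use two types of operations (see Section 2).

1. A *low-cost* operation asks which of two points is closer to a third. The answers are *$\beta$-accurate*, meaning that they may be wrong only if the two distances are within a known constant factor $\beta\ge1$. Section 5 treats persistent random errors instead.
2. A *high-cost* operation compares two sums of distances exactly.

The high-cost operations are those of [3]. The low-cost ones are much more restricted, and our lower bounds rely on this restriction.

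#### 1.1.2. Algorithms and Bounds for k-Medoids

Table 1 summarizes the bounds.

- Our main result (Theorem 1) is a new Phase 1 that uses only $\beta$-accurate triplets. For every consistent metric and every $k$, its tree can be cut into *exactly* $k$ clusters whose cost is $O(1)$ times the optimum. One tree handles $k$-medoids, discrete $k$-means, and every monotone loss of a given polynomial growth (Corollary 2). Minimum spanning trees and ordinal dendrograms both lose polynomial factors (Section 3.1).
- For $k$-medoids, Phase 2 finds such a cut with $O(k\log\log(4n/k))$ high-cost operations (Theorem 2). For $k\ge2$ and large $n/k$, no constant-factor algorithm can use asymptotically fewer, even if it is randomized and does not use a tree (Theorem 3).
- On $\gamma$-perturbation-stable instances with $\gamma\ge\gamma_0(\beta)$, the same algorithm is exact. A part of it that uses $O(k)$ high-cost operations already suffices, and this is optimal for $3\le k\le 3n/4$ (Theorem 4).

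Our constants are very large. In particular, $\gamma_0$ is far above the threshold 2 of [2,3].

**Table 1.** High-cost operations for $k$-medoids. The lower bounds hold in the ranges of $k$ given above.

| **Algorithm** | **Instances** | **Approx.** | **High-Cost** | **Lower Bound** |
|---|---|---|---|---|
| Phase 1, $\beta$-accurate triplets | all | $O(1)$ for every $k$ | $0$ | |
| Phase 1, persistent errors | all | same, with high probability | $O(n\log^2 n\log\log n)$ | |
| Phase 2 | all | $O(1)$ | $O(k\log\log\frac{4n}{k})$ | $\Omega(k\log\log\frac nk)$ |
| Phase 2 | $\gamma\ge\gamma_0$ | $1$ | $O(k)$ | $\lfloor k/3\rfloor$ |

#### 1.1.3. Techniques and Relation to Prior Work

When the distances are known, a tree that is good for all $k$ follows from hierarchical $k$-median algorithms [5,6] (see [7] for $k$-center). That tree is tailored to one metric. Ours must serve all consistent metrics, whose good solutions can be entirely different. The comparison-based hierarchies of [8,9] assume a ground-truth tree or a planted model. Rankings also yield spanning trees of nearly minimum weight [10,11], but small weight does not imply good cuts.

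Given exact rankings, constant-factor $k$-medoids was obtained with $O(k^4\log^5n)$ numerical distance queries in [12] and with $O(k^2\log^3n)$ in [13], in both cases by randomized algorithms. In that model our method is deterministic and reads $O(k\log(2n/k))$ distances (Section 6.1). With noisy *quadruplet* comparisons, which relate arbitrary pairs, polylogarithmically many distance queries suffice [14], and none are needed if $k\operatorname{polylog}n$ centers are allowed [15].

Phase 1 has three steps.

1. We turn the triplets into a *proxy metric*, using Frink's lemma [16,17]. Distances from a common point that are comparable in the proxy are comparable in every consistent metric. This is a form of quasisymmetry [18].
2. We give each point a *value* by descending through heavier balls at smaller scales. The descent and its charging argument adapt those of Mettu and Plaxton [19] (see also [20]). The new feature is a *selector*, which finds, near any ball, a point that outranks the other points of the ball in all consistent metrics.
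3. Each point chooses its parent with the selector, at a radius set by a quantile of its own subtree. The analysis is a "good-$\lambda$" inequality in the style of [21].

## 2. Model and Preliminary Definitions

An instance is a metric space $(X,d)$ with $n\ge2$ points, distinct points having positive distance. Fix a positive integer $z$, where $z=1$ gives $k$-medoids and $z=2$ gives discrete $k$-means. A cluster $C$ costs $\min_{c\in C}\sum_{x\in C}d(x,c)^z$, and a $k$-clustering costs the sum over its $k$ clusters. For $F\subseteq X$ let

$$Cost(F):=\sum_{x\in X}d(x,F)^z .$$

The optimal cost of a $k$-clustering is $OPT_k=\min_{|F|=k}Cost(F)$. The notation $\operatorname{diam}$ always refers to $d$.

### 2.1. Stable Instances

**Definition 1** ($\gamma$-perturbation stability)**.** *A $k$-medoids instance is $\gamma$-perturbation-stable if one $k$-clustering is the unique optimum for all metrics $d'$ with $d/\gamma\le d'\le d$.*

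**Lemma 1** ([2]; Corollary 1 in [3])**.** *In such an instance with $\gamma\ge2$, let $C$ be an optimal cluster with medoid $c$. If $x\in C$ and $y\notin C$, then $d(x,y)>(\gamma-1)d(x,c)$.*

### 2.2. Comparisons and Errors

A *triplet table* contains, for all distinct $x,y,u$, exactly one of the answers $y\prec_xu$ and $u\prec_xy$. It need not be transitive.

**Definition 2** (consistent metric)**.** *A table is $\beta$-accurate for $d$, and $d$ is consistent with the table, if $y\prec_xu$ implies $d(x,y)\le\beta\,d(x,u)$.*

We may take $\beta$ to be an integer. For a set $E$ of pairs, $d(E)$ is the sum of their distances. A high-cost operation reports whether $d(E_1)>d(E_2)$, so two operations also detect a tie.

### 2.3. Performance Evaluation

Our algorithms read the whole table, which takes $O(n^3)$ low-cost operations, and run in polynomial time. We therefore count only high-cost operations. We write $a\lesssim b$ for $a\le Cb$, where $C$ depends only on $\beta$ and $z$.

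### 2.4. Two Algorithmic Tools

**Lemma 2** (metrization [16,17])**.** *Let $\omega$ assign positive lengths to the pairs of $X$, with $\omega(a,b)\le2\max\{\omega(a,x),\omega(x,b)\}$ for all distinct $a,b,x$. Then the shortest-path metric $D$ of $\omega$ satisfies $\omega/4\le D\le\omega$.*

**Lemma 3** (heap selection [22])**.** *In a binary tree whose keys do not increase from parent to child, the $N$ largest keys can be found with $O(N)$ comparisons. The algorithm visits $O(N)$ vertices, each after its parent.*

## 3. Clustering in Arbitrary Instances

**Theorem 1.** *Fix $\beta$ and $z$. There is a deterministic polynomial-time algorithm that, given only a $\beta$-accurate table, computes a spanning tree $T$ of $X$ with the following property. For every consistent metric $d$ and every $1\le k\le n$, removing some $k-1$ edges of $T$ leaves a $k$-clustering of cost $\lesssim OPT_k$.*

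### 3.1. Warm-Up: Two Natural Structures Fail

Both examples are for $k$-medoids.

**Example 1** (minimum spanning trees)**.** Take a $\sqrt n\times\sqrt n$ grid and slightly shorten the edges of the path that sweeps it row by row. This path is the minimum spanning tree. Cut it into $k=\sqrt n$ pieces. At least half of the points lie in pieces of size at least $\sqrt n/2$, so the cost is $\Omega(n^{3/2})$. Square clusters cost $O(n^{5/4})$.

**Example 2** (dendrograms; compare [4])**.** Take two groups of $m$ nearly coincident points at distance 1, and one outlier at distance 2 or $m^2$ from both. The order of the distances is the same in the two cases, and the optima for $k=2$ are about 2 and $m$. A dendrogram has at most one pruning into two clusters. If that pruning isolates the outlier, it costs at least $m$ in the first case. Otherwise, it costs at least $m^2$ in the second. Either way it loses a factor $\Omega(n)$.

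### 3.2. Phase 1: One Tree for All Consistent Metrics

Throughout, $K=100$, $L=K^3$ and $R=K^4$.

#### 3.2.1. A Proxy Metric

**Lemma 4** (proxy metric)**.** *There is an integer $\eta=\eta(\beta)\ge R$ such that, from the table, one can compute a metric $D$ for which every consistent $d$ satisfies*

$$D(x,y)\le R\,D(x,u)\ \Longrightarrow\ d(x,y)\le\eta\,d(x,u)\qquad\text{for all }x,y,u. \tag{1}$$

**Proof.** Put $j=\lceil\log_24R\rceil$ and $\eta=(1+\beta)^{j+5}$. Form a digraph on the unordered pairs, with arcs $xb\to xa$ and $xb\to ab$ whenever $a\prec_xb$. For every arc $e\to e'$, the two pairs share a point and $d(e')\le(1+\beta)d(e)$.

We give the pairs integer labels $h$ in rounds. Pick a point $a$ in some unlabeled pair. The relation $\succ_a$ is a tournament on the points $b'$ with $ab'$ unlabeled. A vertex $b$ of maximum out-degree reaches all others in at most two steps, so

$$d(a,b')\le\beta^2d(a,b)\qquad\text{for every unlabeled }ab'. \tag{2}$$

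The pair $ab$ is the *seed* of the round. Its label is 0 in the first round, and otherwise $j+1$ more than the largest earlier label. Every unlabeled pair with a path to the seed receives the label of the seed plus the length of a shortest such path.

After each round, no arc leads from an unlabeled pair to a labeled one. Hence $h(e)\le h(e')+1$ for every arc $e\to e'$. One of $xa\to ab$ and $xb\to ab$ is always an arc, so $\omega=2^{-h}$ satisfies the hypothesis of Lemma 2. Let $D$ be the resulting metric.

Suppose that (1) fails. Then $x,y,u$ are distinct, $h(xy)\ge h(xu)-j$, and $d(x,y)>\eta\,d(x,u)$. Call a point $a$ *near* if $d(x,a)\le(1+\beta)^{j+4}d(x,u)$. Every near $a\ne x$ has $a\prec_xy$, so $xy$ reaches every pair of near points within two arcs. In particular $xy\to xu$, so $xy$ is labeled no later than $xu$. Because of the gap between rounds, both are labeled in the same round.

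Let $e_0=xu,e_1,\dots$ be a shortest path to the seed of that round. For $i\le j+3$, both points of $e_i$ are within $\sum_{l\le i}(1+\beta)^ld(x,u)$ of $x$, and so they are near. If $e_{j+3}$ existed, then $h(xy)\le h(e_{j+3})+2=h(xu)-j-1$, which is false.

Thus the seed $ab$ consists of near points and has $d(a,b)\le(1+\beta)^{j+2}d(x,u)$. Either $a=x$ or $xy\to ay$ is an arc, so $ay$ was unlabeled at the start of the round. By (2), $d(x,y)\le d(x,a)+\beta^2d(a,b)\le\eta\,d(x,u)$, a contradiction. □

Call a metric $d$ *admissible* if it satisfies (1). All consistent metrics are admissible, and so is $D$. From now on $d$ is any admissible metric, and $B(x,t)$ is the closed ball *of $D$*. We mostly use (1) in the following form, for nonempty $S$:

$$U\subseteq B\big(x,R\,D(x,S)\big)\ \Longrightarrow\ \operatorname{diam}U\le2\eta\,d(x,S). \tag{3}$$

#### 3.2.2. Values and the Selector

The *scales* are the powers of $K$ from $t_{\min}$ to $t_{\max}$. We choose $Lt_{\min}$ smaller than every positive $D$-distance, and $t_{\max}$ at least four times the largest. The labels above are $O(n^2)$, so $O(n^2)$ scales suffice.

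At each scale $t$, scan the points $x$ by nonincreasing $|B(x,t)|$. Keep $x$ if its $D$-distance to every point already kept exceeds $20t$. Each kept pair $A=(x,t)$ is a *node*. We identify it with the ball $B(x,t)$ and write $2A=B(x,2t)$. By construction,

$$\text{for all }u,t\text{ there is a node }(x,t)\text{ with }D(u,x)\le20t\text{ and }|B(x,t)|\ge|B(u,t)|. \tag{4}$$

For $t>t_{\min}$, the *successor* $A'$ of $(x,t)$ is a fixed node of maximum cardinality among those of scale $t/K$ with center in $B(x,5t)$. By (4),

$$|A'|\ge|B(u,t/K)|\qquad\text{for all }u\in B(x,4t). \tag{5}$$

Following successors from $(x,t)$ leads to a single point at scale $t_{\min}$, the *end* of $(x,t)$. Every node $(x',t')$ on the way has $D(x,x')+6t'\le6t$. Hence distinct nodes of one scale have distinct ends.

For $A=(x,t)$ define

$$m(A):=\max\Big\{|A|,\ \max_{u\in B(x,30t)}|B(u,t/K)|\Big\},\qquad \phi(A):=\operatorname{diam}B(x,Lt).$$

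For $A'=(x',t')$, inclusion of balls gives

$$t'<t\text{ and }D(x,x')\le29t\ \Longrightarrow\ m(A')\le m(A)\text{ and }\phi(A')\le\phi(A). \tag{6}$$

Put $M=(2\eta)^z$, and call $A$ *good* if $m(A)\le M|A|$. All nodes of scales $t_{\min}$ and $t_{\max}$ are good.

**Definition 3** (value, domination)**.** *Let $A_y=(x_y,t_y)$ be the good node of largest scale that ends at $y$. The descent of $y$ consists of $A_y$ and its iterated successors. Put $m_y=m(A_y)$ and $\phi_y=\phi(A_y)$. The value of $y$ is $v_y=m_y\phi_y^z$. We say that $y$ dominates $f$ if $(v_y,t_y)>(v_f,t_f)$ lexicographically for every admissible $d$.*

Only $\phi$ and $v$ depend on $d$. Domination is a strict partial order. It is extended by a computable *reference order*, obtained by sorting the pairs $(v_y,t_y)$ for $d=D$.

**Lemma 5.** *A point $y$ dominates every other point $f\in B(x_y,14t_y)$.*

**Proof.** If $t_f\ge t_y$, the descent of $f$ has a node of scale $t_y$ centered within $20t_y$ of $x_y$. That node is $A_y$, which forces $f=y$. So $t_f<t_y$, and (6) applies. □

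The unique node of scale $t_{\max}$ ends at a point $r$, the *root*, which dominates all other points.

**Lemma 6** (selector)**.** *For each point $y$ and scale $t$, one can compute from $D$ a point $q=\sigma(y,t)\in B(y,60t)$ such that:*

1. *$q$ dominates every point of $B(y,t/2)\setminus\{q\}$;*
2. *$v_q\ge|B(y,t/K)|\cdot(\operatorname{diam}B(y,Lt/2))^z$;*
3. *$q=y$ if and only if $t\le t_y$.*

**Proof.** Suppose that some $q\in B(y,t/2)$ has $t_q\ge t$. Then $B(y,t/2)\subseteq B(x_q,7t_q)$, so Lemma 5 gives item 1. In particular, such a $q$ is unique, which gives item 3. Item 2 follows from the definitions of $m_q$ and $\phi_q$.

Otherwise, every $f\in B(y,t/2)$ has $t_f\le t/K$. Then $B(x_f,31t_f)\subseteq B(y,t)$ and $B(x_f,Lt_f)\subseteq B(y,Lt/2)$, so

$$v_f\le V:=|B(y,t)|\cdot(\operatorname{diam}B(y,Lt/2))^z .$$

Start at the node $A$ that (4) provides for $y$ and $t$. It has $|A|\phi(A)^z\ge V$.

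If the current node $A=(x,s)$ is not good, some $u\in B(x,30s)$ has $|B(u,s/K)|>M|A|$. This ball contains a point $b\notin A$. Move to the node $A'=(x',s/K)$ that (4) provides for $u$. Both $x$ and $b$ lie in $B(x',31s)$, and $D(x,b)>s$. By (3),

$$\phi(A')\ge d(x,b)\ge\phi(A)/(2\eta)>0 .$$

Since $|A'|>M|A|$, the move strictly increases $|A|\phi(A)^z$.

The process stops at a good node, and we let $q$ be its end. Then $D(y,q)\le20t+31tK/(K-1)+6t\le60t$. The last node lies on the descent of $q$, so $v_q\ge V$ by (6). If a move was made, then $v_q>V$. If not, then $t_q\ge t$. In both cases $q$ dominates all of $B(y,t/2)$, including $y$, and the three items follow. □

#### 3.2.3. Points of Large Value Are Good Medoids

For nonempty $F\subseteq X$ and $s\in X$, put

$$a_s(F):=\big|B\big(s,D(s,F)/K^3\big)\big|\cdot d(s,F)^z .$$

**Lemma 7.** *For every nonempty $S$, we have $Cost(F)\lesssim Cost(S)+\sum_{s\in S}a_s(F)$. Moreover, for each $s\notin F$ there is a point $q\notin F$ with $v_q\ge a_s(F)$.*

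**Proof.** Let $s\in S$ be $d$-nearest to $x$, so that $d(x,F)\le d(x,s)+d(s,F)$. If $x\notin B(s,D(s,F)/K^3)$, then (1) gives $d(s,F)\le\eta\,d(s,x)$. The term $a_s(F)$ accounts for the remaining points.

For the second claim, take the largest scale $t$ with $60t<D(s,F)$, and let $q=\sigma(s,t)$. Then $q\notin F$. Since $D(s,F)\le60Kt$, item 2 of Lemma 6 gives $v_q\ge a_s(F)$. □

Given $Y\subseteq X$, call a node $(x,t)$ *clear* if no $y\in Y$ has both $t_y<t$ and $D(x,x_y)\le4t$.

**Lemma 8.** *If $A$ and $A'$ are clear nodes on the descents of distinct points $y,y'\in Y$, then $2A\cap2A'=\emptyset$.*

**Proof.** We may assume that the scale of $A=(x,t)$ is at least that of $A'$. If $t_{y'}\ge t$, the descent of $y'$ has a node $(x'',t)\neq A$. Then $D(x,x'')>20t$ and $2A'\subseteq B(x'',6t)$. If $t_{y'}<t$, then $D(x,x_{y'})>4t$ and $2A'\subseteq B(x_{y'},6t/K)$. □

**Lemma 9** (packing)**.** *Let $Y,S\subseteq X$ be nonempty, with $v_y\ge\lambda$ on $Y$. There are a set $Y'\subseteq Y$ and an injection $y\mapsto s_y$ from $Y'$ to $S$ such that*

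$$\lambda\,|Y\setminus Y'|+\sum_{y\in Y'}a_{s_y}(Y)\lesssim Cost(S).$$

*Moreover, for every $\mu>0$, at most $Mn/\mu$ points of $X$ have $m_y\ge\mu$.*

**Proof.** Let $P_y=(x,t)$ be the first node on the descent of $y$ that is clear and has $2P_y\cap S=\emptyset$. These nodes are disjoint by Lemma 8, and every $b\in P_y$ has $D(b,S)>t$. There are three cases.

*(i) Either $P_y=A_y$, or the preceding node is not clear.* Let $y'=y$ in the first situation. In the second, let $y'$ be a point that prevents the preceding node from being clear. Using (5), we get $|P_y|\ge|A_{y'}|\ge m_{y'}/M$. For $b\in P_y$ we have $B(x_{y'},Lt_{y'})\subseteq B(b,(L+10K)t)$, so $\phi_{y'}\le2\eta\,d(b,S)$ by (3). Hence $\lambda\le v_{y'}\lesssim\sum_{b\in P_y}d(b,S)^z$.

*(ii) The preceding node is clear.* Its double then contains a point $s_y\in S$, and $D(s_y,y)\le8Kt$. The ball in the definition of $a_{s_y}(Y)$ has radius at most $t$, so it has at most $|P_y|$ points by (5). By (3), $d(s_y,y)\le2\eta\,d(b,S)$ for all $b\in P_y$. Hence $a_{s_y}(Y)\lesssim\sum_{b\in P_y}d(b,S)^z$.

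*(iii) $P_y$ does not exist.* The last node of the descent is clear, so $y\in S$. Put $s_y=y$, for which $a_{s_y}(Y)=0$.

Let $Y'$ consist of the points in cases (ii) and (iii). Each $s_y$ lies in the double of a clear node on the descent of $y$, so these points are distinct by Lemma 8. Summing over $Y$ proves the inequality.

For the last claim, run the construction with $Y=\{y:m_y\ge\mu\}$ and $S=\emptyset$. Only case (i) occurs, and it gives $|Y|$ disjoint sets of size at least $\mu/M$. □

**Corollary 1.** *Let $|F|=k$, with $v_y\ge\lambda$ on $F$ and $v_y\le\lambda'$ outside $F$. There is a $j\le k$ such that $j\lambda\lesssim OPT_k$ and $Cost(F)\lesssim OPT_k+j\lambda'$.*

**Proof.** Apply Lemma 9 with $Y=F$ and an optimal $S$, and put $j=|Y\setminus Y'|$. Exactly $j$ points of $S$ are not of the form $s_y$. By Lemma 7, each has $a_s(F)\le\lambda'$, and the bound follows. □

#### 3.2.4. The Actual Tree

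Corollary 1 assigns each point to its nearest medoid. A cut of the tree must instead assign it along a path, which may drift far away. We control the drift by letting a point search farther for its parent when its subtree is already spread out. Put $\delta=3^{-z}/4$.

> **Phase 1 (Ordinal Tree):** Process the points $y\ne r$ in increasing reference order.
> - Let $T_y$ consist of $y$ and its descendants.
> - Let $\rho_y$ be the smallest $\rho\ge0$ with $|T_y\setminus B(y,\rho)|\le\delta|T_y|$.
> - Let $\tau_y$ be the smallest scale with $\tau_y>t_y$ and $\tau_y\ge4\rho_y$.
> - Set $\operatorname{par}(y)=\sigma(y,\tau_y)$.

By Lemma 6, the parent of $y$ dominates $y$. Hence $T_y$ is complete when $y$ is processed, and the result is a spanning tree $T$ rooted at $r$.

**Definition 4** (closed set)**.** *A nonempty set $F$ is closed if, for all $y$ and $t$, it contains $\sigma(y,t)$ whenever it meets $B(y,t/2)$.*

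A closed set contains $r$ and the parents of its other points. *Cutting $T$ at $F$* means removing the $|F|-1$ edges from those points to their parents.

**Lemma 10** (cutting)**.** *Cutting $T$ at a closed set $F$ gives a clustering of cost $\lesssim Cost(F)$.*

**Proof.** The set $X\setminus F$ is the disjoint union of the sets $T_c$ with $c\notin F$ and $\operatorname{par}(c)\in F$. Fix such a $c$, and put

$$I=\sum_{x\in T_c}d(x,c)^z,\qquad J=\sum_{x\in T_c}d(x,F)^z .$$

It suffices to show that $I\lesssim J$ and $|T_c|\,d(c,\operatorname{par}(c))^z\lesssim J$.

For $y\in T_c$, let $W_y=T_y\cap B(y,\rho_y)$ and $h_y=\operatorname{diam}(W_y\cup\{\operatorname{par}(y)\})$. Note that $|W_y|\ge|T_y|/2$. Call $y$ *distant* if $D(y,F)>\max\{2\rho_y,\tau_y/(2K)\}$. In that case each $x\in W_y$ has $D(x,F)>\tau_y/(4K)$, while $W_y\cup\{\operatorname{par}(y)\}\subseteq B(x,61\tau_y)$. By (3),

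$$h_y\le2\eta\,d(x,F)\qquad\text{for distant }y\text{ and all }x\in W_y. \tag{7}$$

Every $y\in T_c\setminus\{c\}$ is distant. Indeed, its parent is not in the closed set $F$, so $D(y,F)>\tau_y/2\ge2\rho_y$.

*The drift.* For $s>0$, let $N(s)$ and $U(s)$ count the points $x\in T_c$ with $d(x,c)>s$ and $d(x,F)>s$, respectively. Consider the topmost vertices $y\in T_c$ with $d(y,c)>2s$. They differ from $c$, and their subtrees are disjoint and contain all points counted by $N(3s)$.

- If $h_y>s$, then by (7) all of $W_y$ is counted by $U(s/(2\eta))$.
- If $h_y\le s$, then every $x\in W_y$ has $s<d(x,c)\le3s$, because $y\in W_y$ and $d(\operatorname{par}(y),c)\le2s$. So $W_y$ is counted by $N(s)$, and $T_y$ contributes at most $\delta|T_y|\le2\delta|W_y|$ to $N(3s)$.

Therefore

$$N(3s)\le2\delta N(s)+2U\big(s/(2\eta)\big).$$

Integrating against $zs^{z-1}ds$ gives $3^{-z}I\le2\delta I+2(2\eta)^zJ$, and so $I\le4(6\eta)^zJ$.

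*The last edge.* If $\tau_c\ge4K\rho_c$, the minimality of $\tau_c$ gives $\tau_c=Kt_c$. Since $\sigma(c,t_c)=c\notin F$, we get $D(c,F)>t_c/2\ge2\rho_c$. Thus $c$ is distant, and (7) gives $|T_c|h_c^z\lesssim J$.

If $\tau_c<4K\rho_c$, then more than $\delta|T_c|$ points $x\in T_c$ have $D(c,x)\ge\rho_c\ge D(c,\operatorname{par}(c))/(240K)$. By (1), $|T_c|\,d(c,\operatorname{par}(c))^z\le\eta^zI/\delta\lesssim J$. □

**Putting Things Together (Proof of Theorem 1).** The tree depends only on $D$. Given $d$ and $k$, let $F$ consist of $k$ points with the largest pairs $(v_y,t_y)$. It is closed by item 1 of Lemma 6. Corollary 1 with $\lambda=\lambda'=\min_{y\in F}v_y$ gives $Cost(F)\lesssim OPT_k$. Now apply Lemma 10. □

**Corollary 2** (one tree for many objectives)**.** *Run Phase 1 on a $\beta$-accurate table with parameters $8\beta$ and $z$. Then Theorem 1 holds, with this one tree, for every objective $\sum_xg(d(x,\text{center of }x))$ in which $g$ is nondecreasing, vanishes exactly at 0, and satisfies $g(2s)\le2^zg(s)$.*

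**Proof.** The lengths $\omega=g(d)^{1/z}$ satisfy the hypothesis of Lemma 2. So there is a metric $d'$ with $\omega/4\le d'\le\omega$. If $y\prec_xu$, then $\omega(x,y)\le2\beta\,\omega(x,u)$. The table is therefore $8\beta$-accurate for $d'$, and Theorem 1 applies to $d'$. □

### 3.3. Phase 2 (Removing the Edges)

From now on $z=1$. The case $k=1$ needs no operations, so let $k\ge2$.

**Theorem 2.** *Given a $\beta$-accurate table and $k$, a deterministic polynomial-time algorithm finds $k-1$ edges of $T$ whose removal leaves a $k$-medoids clustering of cost $\lesssim OPT_k$. It uses $O(k\log\log(4n/k))$ high-cost operations.*

#### 3.3.1. Values as Sums of Distances

For $y\ne r$, let $\pi(y)=\sigma(y,Kt_y)$. This point dominates $y$, so Lemmas 5 and 6 give $14t_y<D(x_y,\pi(y))\le(60K+6)t_y$. By (3),

$$\phi_y/(2\eta)\le d(b,\pi(y))\le\phi_y\qquad\text{for all }b\in A_y\cup\{y\}. \tag{8}$$

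Let $E_y$ be the set of edges from $\pi(y)$ to $A_y$. The *weight* $w(y)=d(E_y)$ then satisfies

$$v_y/(2\eta M)\le w(y)\le v_y. \tag{9}$$

Put $w(r)=\infty$. A *group* $G$ of points with a common image under $\pi$ has weight $w(G)=d(\bigcup_{y\in G}E_y)$. This lies between $\max_{y\in G}w(y)$ and $\sum_{y\in G}v_y$. High-cost operations can compare any two weights.

#### 3.3.2. The Algorithm

We use two binary search structures, both computed from $D$.

*The tree $H_1$.* For each $q$, list the points $y$ with $\pi(y)=q$ by nonincreasing $D(q,y)$. The first point of the list is a child of $q$. Each later point is a child of the preceding one.

*The tree $H_2$.* Call $y$ *heavy* if $m_y\ge n/k$, and *light* otherwise. The root is heavy, and Lemma 9 shows that there are at most $Mk$ heavy points. Make them the leaves of a binary tree with fewer than $Mk$ dummy vertices of infinite weight.

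For each $q$, split the light points $y$ with $\pi(y)=q$ into lists according to $\lfloor\log_2m_y\rfloor$. Order and link each list as in $H_1$. Below $q$, hang a balanced binary tree whose leaves are the first points of these lists. Each of its internal vertices represents the group of leaves below it. There are at most $\log_2(2n/k)$ lists for each $q$, so a point belongs to at most $h:=\lceil\log_2\log_2(4n/k)\rceil$ groups.

In both trees, the *key* of a vertex is the smallest weight on the path from the top down to that vertex. It is obtained from the key of the parent with one comparison. We break ties in favor of smaller depth, so that the vertices with the largest keys include all their ancestors.

> **Phase 2 (Remove Edges):**
> - Select the $k$ vertices of $H_1$ with the largest keys, and call this set $Y_1$.
> - Select the $N=(M+1+4h)k$ vertices of $H_2$ with the largest keys, or all vertices if there are fewer. Let $Y_2$ be the points among them.
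> - Order $Y_1\cup Y_2$ by nonincreasing weight. Find the shortest prefix $P$ whose closure (smallest closed superset) has at least $k$ points, and let $y^*$ be its last point.
> - Start from the closure of $P\setminus\{y^*\}$. Add points of the closure of $P$ in decreasing reference order until there are $k$. Cut $T$ at the resulting set $F$.

The set $\{r\}$ is closed, so $y^*\ne r$. Closing a set adds only points that dominate one of its members, so $F$ is closed.

The first two steps cost $O(N)$ operations by Lemma 3. The third needs no sorting: we repeatedly split the undecided points at their median, using linear-time selection, for a total of $O(N)$ comparisons.

#### 3.3.3. Analysis (Proof of Theorem 2)

Let $\theta$ be the smallest key selected in $H_2$, and let $\lambda=w(y^*)$.

Suppose that $y'$ comes anywhere after $y$ in a list of $H_2$. Then $m_{y'}\le2m_y$, and (1) and (8) give $\phi_{y'}\lesssim\phi_y$. Hence $v_{y'}\lesssim v_y$. Values also never decrease along $\pi$. It follows that every point at or below a vertex $\xi$ of $H_2$ has value $\lesssim w(\xi)$. Consequently, every point outside $Y_2$ has value $\lesssim\theta$.

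By (9), all points of $F$ have value at least $\lambda$, and all other points have value $\lesssim\max\{\lambda,\theta\}$. If $\lambda\ge\theta$, then Corollary 1 and Lemma 10 finish the proof. Otherwise, by the same two results, it suffices to show that $k\theta\lesssim OPT_k$.

So let $\lambda<\theta$. Then $Y_2\subseteq P\setminus\{y^*\}$, and hence $|Y_2|<k$. At least $4hk$ groups were therefore selected. The inclusion-minimal selected groups are disjoint, and there are at least $4k$ of them. Each has weight at least $\theta$, so their union $Z$ satisfies

$$\sum_{y\in Z}\min\{v_y,\theta\}\ge4k\theta. \tag{10}$$

Let $S$ be an optimal set of medoids. By Lemma 9, the points of $Z$ with $v_y\ge\theta$ contribute at most $k\theta+O(OPT_k)$ to this sum. Call the other points of $Z$ *small*.

Every $y\in Z$ has $\pi(y)\in Y_2$, and so $v_{\pi(y)}\ge\theta$. This also holds when $\pi(y)=r$, since $v_r=n\operatorname{diam}X$ is at least every finite weight.

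Suppose that $y,y'$ are small, that $2A_y$ meets $2A_{y'}$, and that $t_{y'}\le t_y/K^2$. Then $\pi(y')\in B(x_y,3t_y)$, and Lemma 5 gives $v_y\ge v_{\pi(y')}\ge\theta$, a contradiction. Doubles of distinct nodes of one scale are disjoint. Hence each point of $X$ lies in $2A_y$ for at most two small $y$.

Thus at most $2k$ small points have $2A_y\cap S\ne\emptyset$. For every other small point, (3) gives $v_y\lesssim\sum_{b\in A_y}d(b,S)$. The small points therefore contribute at most $2k\theta+O(OPT_k)$ to (10). Altogether $4k\theta\le3k\theta+O(OPT_k)$, as required. □

### 3.4. A Matching Lower Bound

We use clusters of geometrically growing sizes, in the spirit of the lower bounds in [12].

**Theorem 3.** *For every $\alpha\ge1$ there is a constant $C$ such that the following holds for $k\ge2$ and $n\ge Ck$. Any algorithm that returns an $\alpha$-approximate $k$-medoids clustering with probability at least $2/3$ uses $\Omega(k\log\log(n/k))$ high-cost operations in the worst case, even if all triplet answers are exact and free.*

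**Proof.** Take $\alpha$ to be an integer. Put $\kappa=\lfloor k/2\rfloor$, $\ell=\lfloor\sqrt{\log_2(n/k)}\rfloor$, $\Gamma=2\alpha\ell$ and $W=2\Gamma$. For large $C$ we have $W^\ell\le n/k$. So $X$ can be split into $\kappa$ blocks, each consisting of sets $Q_1,\dots,Q_\ell$ with $|Q_i|=W^i$ and a nonempty set $Q_{\ell+1}$.

Independently in each block, mark one of $Q_1,\dots,Q_\ell$ uniformly at random. For $i<j$, the distance between $Q_i$ and $Q_j$ is $\Gamma W^{-i}$ if $Q_i$ is marked, and $W^{-i}$ otherwise. Distances inside a set equal a sufficiently small number, and distances between blocks equal $\kappa\Gamma$. This is an ultrametric, and its triplet answers do not depend on the marks.

Placing medoids in the marked sets and in the sets $Q_{\ell+1}$ shows that $OPT_k\le\kappa\ell$. An $\alpha$-approximate clustering thus costs at most $\kappa\Gamma/2$, and none of its clusters meets two blocks.

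Say that a set is *found* if its points form a strict majority of some cluster. Suppose that a marked set $Q_i$ is not found. Then every cluster $C'$ costs at least $|C'\cap Q_i|\,\Gamma W^{-i}$, whether its medoid lies in $Q_i$ or not. The block therefore costs at least $\Gamma$. Hence an $\alpha$-approximate clustering finds at least $\kappa/2\ge k/6$ marked sets.

A fixed clustering finds at most $k$ sets, so it succeeds with probability at most $2^k\ell^{-k/6}$. With its random bits fixed, an algorithm that uses $q$ operations has at most $2^q$ outputs. Thus $2^{q+k}\ell^{-k/6}\ge2/3$, which gives $q\ge\frac k6\log_2\ell-k-1$. □

## 4. Clustering in Stable Instances

**Theorem 4.** *Let $\gamma_0=100\eta^2M^2$, which depends only on $\beta$.*

1. *On a $\gamma$-perturbation-stable instance with $\gamma\ge\gamma_0$ and a $\beta$-accurate table, Phase 2 returns the optimal clustering. Cutting $T$ at $Y_1$ gives the same clustering with $O(k)$ high-cost operations.*
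2. *For every $\gamma\ge1$ and $3\le k\le3n/4$, solving all $\gamma$-perturbation-stable instances with probability at least $2/3$ takes at least $\lfloor k/3\rfloor$ high-cost operations in the worst case, even with exact triplets.*

**Proof.** Let $C_1,\dots,C_k$ be the optimal clusters, with medoids $c_j$. Put $\Delta_j=\max_{x\in C_j}D(c_j,x)$ and $\epsilon=2/(\gamma-3)$. We claim that

$$B(c_j,R\Delta_j)=C_j,\qquad \operatorname{diam}C_j\le\epsilon\,d(C_j,X\setminus C_j). \tag{11}$$

For the first statement, let $x$ attain $\Delta_j$. By (1), any $b\in B(c_j,R\Delta_j)$ has $d(x,b)\le(1+\eta)d(x,c_j)$, so $b\in C_j$ by Lemma 1. For the second, apply Lemma 1 to the point of $C_j$ that is $d$-farthest from $c_j$, and use the triangle inequality.

*Each cluster has a leader.* If $C_j$ is a single point, call it $f_j$. Otherwise, let $t$ be the smallest scale with $t\ge2\Delta_j$, and take the node $(x,t)$ that (4) provides for $c_j$. By (11), $B(x,t)=B(x,31t)=C_j$, so this node is good. Let $f_j\in C_j$ be its end. By Lemma 5, $f_j$ dominates every other $y\in C_j$. Such a $y$ cannot dominate $f_j$, so $8t_y<D(y,f_j)\le2\Delta_j$.

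Put $F^*=\{f_1,\dots,f_k\}$ and $e_i=d(c_i,X\setminus C_i)$. Lemma 7 with $F=X\setminus C_i$ and $s=c_i$, together with (11), gives

$$v_{f_i}\ge|C_i|\,e_i. \tag{12}$$

*Every other point suggests a split.* Fix $y\in C_j\setminus\{f_j\}$, and take $Y=\{f_j,y\}$. The node $A_y$ is clear, while the node $(x,t)$ above is not. Let $A'$ be the first clear node after $(x,t)$ on the descent of $f_j$. Then $A_y,A'\subseteq C_j$, and $|A'|\ge|A_y|$ by (5).

Put $\mu=d(A_y,A')$. By Lemma 8, $D(A_y,A')$ exceeds the scales of both nodes. So (3) gives $\phi_y\le2\eta\mu$ and $\operatorname{diam}A'\le2\eta\mu$. In particular, $v_y\le2\eta M|A_y|\mu$.

*Splitting gains much less than merging costs.* We show that

$$|A_y|\,\mu\le12\epsilon\,|C_i|\,e_i\qquad\text{for every }i. \tag{13}$$

For $i=j$ this follows from (11). For $i\ne j$, let $\psi(b)=\min\{d(b,A_y),\mu\}$ and

$$d'(a,b)=\max\{d(a,b)/\gamma,\ |\psi(a)-\psi(b)|\}.$$

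This is a metric with $d/\gamma\le d'\le d$. By (11), $\psi=\mu$ outside $C_j$, and $d'(a,b)\le\epsilon\,d(a,b)$ whenever $a\notin C_j$.

Give each optimal cluster its medoid under $d'$. Since $\psi=0$ on $A_y$ and $\psi=\mu$ on $A'$, one of these two sets is at $d'$-distance at least $\mu/2$ from the medoid of $C_j$. Making that set a separate cluster saves at least $|A_y|(\mu/2-2\eta\mu/\gamma)\ge|A_y|\mu/4$.

To restore the number of clusters, reassign $C_i$ to the medoid of an optimal cluster at $d$-distance $e_i$ from $c_i$. By (11), that medoid is within $d$-distance $3e_i$ of all of $C_i$. The reassignment therefore costs at most $3\epsilon|C_i|e_i$ under $d'$. By stability the new clustering is not cheaper, which proves (13).

*The algorithm finds the leaders.* By (12) and (13), $v_y\le24\eta M\epsilon\,v_{f_i}<v_{f_i}/(2\eta M)$ for all $y\notin F^*$ and all $i$. Thus $F^*$ consists of the $k$ points of largest value and, by (9), of largest weight. In particular, $F^*$ is closed.

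For $y\in C_j\setminus F^*$, the bound $t_y<\Delta_j$ and (11) give $\pi(y)\in C_j$. So, in the $H_1$-list of $f_j$, the points outside $F^*$ lie in $C_j$, while the leaders lie outside $C_j$ and come first. Hence $F^*$ contains all its ancestors in $H_1$. It follows that $Y_1=F^*$, and then $F=F^*$.

*The cut is correct.* We show by induction in the reference order that every $y\in C_j\setminus F^*$ has its parent in $C_j$. No descendant of $y$ is in the closed set $F^*$, so the induction hypothesis gives $T_y\subseteq C_j$. Then $\rho_y\le2\Delta_j$ and $\tau_y\le8K\Delta_j$. By (11), $\operatorname{par}(y)\in C_j$. This proves item 1.

For item 2, put $j=\lfloor k/3\rfloor$ and split $X$ into $k+j$ nonempty sets with inner distances $\xi<1/(2n\gamma)$. Fix $2j$ disjoint couples of these sets. Give $j$ randomly chosen couples distance $2\xi$, and give the other couples distance 1. All remaining distances are 2. The triplet answers do not depend on the choice.

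Merging the chosen couples gives a $k$-clustering of cost at most $2n\xi$, while every other $k$-clustering costs at least 1. So the instance is $\gamma$-perturbation-stable. There are $\binom{2j}{j}\ge2^j$ equally likely optima, and fewer than $j$ operations succeed with probability at most $1/2$. □

## 5. Persistent Random Errors

We now let each triplet answer be wrong independently with probability at most $p$, with repeated queries giving the same answer. This is the type of error considered in [3]. Ties are resolved by a fixed order of $X$. Voting among nearby points, used below, is an idea from [15,23].

**Theorem 5.** *For every constant $p<1/2$, with probability at least $1-1/n$, one can compute a 3-accurate table using $O(n\log^2n\log\log n)$ high-cost operations. Theorems 1 and 2 and item 1 of Theorem 4 then apply.*

**Proof.** Let $b=\lceil c\log n\rceil$ for a large constant $c=c(p)$. We first find, for each $x$, the sorted list of its $4b$ nearest points (or of all other points, if there are fewer).

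Let $X_0=X\setminus\{x\}$, and obtain $X_{i+1}$ by keeping each point of $X_i$ with probability $1/2$. Stop at the first set with at most $16b$ points, and sort it by distance from $x$ with high-cost operations. Then work backwards.

Call the points of ranks $3b+1,\dots,4b$ in $X_{i+1}$ the *guards*. By a Chernoff bound, their ranks in $X_i$ lie in $(4b,16b]$, except with probability $e^{-\Omega(b)}$. Keep those other points of $X_i$ that the low-cost answers place before a majority of the guards. The true guards depend only on the sampling. So, by Hoeffding's inequality, we keep the first $4b$ points and no point beyond rank $16b$, except with probability $ne^{-\Omega(b)}$. Sorting the kept points costs $O(b\log b)$. There are $O(\log n)$ levels with high probability.

Now fill in the table. If $y$ or $u$ is in the list of $x$, the exact answer is known. Otherwise, take the majority of the low-cost answers about $y$ and $u$ at the $4b$ listed points $x'$. If $d(x,u)>3d(x,y)$, then every such $x'$ has $d(x',y)\le2d(x,y)<d(x',u)$. The majority then errs with probability $e^{-\Omega(b)}$. A union bound completes the proof. □

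## 6. Conclusions, Extensions, and Open Questions

Up to a constant factor, accurate triplets determine a tree that is good for every $k$, and numerical information is needed only to choose the cut. For $k$-medoids, within the ranges of Theorems 3 and 4, that choice takes $\Theta(k\log\log(n/k))$ exact comparisons in general and $\Theta(k)$ on sufficiently stable instances.

### 6.1. Query Model

Suppose that an expensive query returns one numerical distance, as in [12,13]. Set $w(y)=|A_y|\,d(y,\pi(y))$, which satisfies (9) by (8). Contract the groups of $H_2$ into their parents, and treat the dummy vertices as selected. Then repeatedly select a point of largest weight whose parent is selected, until there are $k$ points.

This reads $O(k\log(2n/k))$ distances. Let $\theta$ be the smallest selected weight. When it was selected, all available points had weight at most $\theta$, so every unselected point has value $\lesssim\theta$. The last two steps of Phase 2, applied to the selected points, have $\lambda\ge\theta$ and give a constant-factor $k$-medoids clustering.

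### 6.2. Open Questions

- What is the best constant in Theorem 1 for exact triplets?
- Can $\gamma_0$ be lowered to 2 for exact triplets, still with $O(k)$ high-cost operations?
- Theorem 5 prepares one table for all $k$. What is the exact high-cost complexity under persistent errors when only one $k$ is needed?
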